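# Asymptotic Efficiency of the Continuous-Time IMM Filter for Large Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the continuous-time interacting multiple model (IMM) filter with the exact Bayesian filter. The target follows a linear kinematic model whose $r$-th derivative is switched by a Markov chain, and its position is observed in white noise. The modes are assumed to have distinct drifts, and every allowed transition is allowed in both directions. The horizon, switching rates and noise levels are fixed, while the maneuver size $\kappa$ tends to infinity. The accumulated squared position error of the exact filter is shown to be $(2J+o(1))\log\kappa$, where $J$ is the number of switches.

The main conclusion is a dichotomy. For a scalar position with switching velocity ($r=1$), the IMM filter attains this error in probability, including its constant. For every $r\ge2$, in any dimension, its error is at least $\kappa^{\beta-o(1)}$ with probability tending to one, where $\beta=2(r-1)/(r(2r+1))$. Gaussian merging therefore loses an unbounded factor on correctly specified switching-acceleration and coordinated-turn models.

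## I. INTRODUCTION

A maneuvering target is commonly modeled as a stochastic hybrid system, in which a hidden Markov chain selects the dynamic *mode* of a continuous state. Even with linear Gaussian modes, the exact filter is in general infinite-dimensional. The standard substitute is the IMM filter [1]–[3], which is used throughout tracking and navigation [4]. It has three components:

1. one Kalman filter for each mode;
2. a recursion for the mode probabilities;
3. a merging step, which replaces the mixture entering each mode by a Gaussian with the same mean and covariance.

Only the third component is approximate. Yang, Blom and Mehta [5] showed how to carry it out exactly by feedback control. Their IMM-feedback particle filter (IMM-FPF) moves the particles of each mode with a control obtained from a boundary value problem. For linear models, restricting this control to be affine gives back the IMM filter. This raises the question of how much the exact merging control gains over the affine one.

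Earlier assessments of the IMM filter include numerical comparisons [6], [7], approximate prediction of its performance [8], conditions for mode detection [9], and stability bounds on its covariance [10]. Error bounds for projected filters are known for mixing finite-state models, in terms of an assumed projection error [11]. Sharp asymptotics are known when the hidden signal is the Markov chain alone [12]. To the author's knowledge, these works do not determine whether the IMM filter stays within a constant factor of optimal on the standard kinematic models.

This paper addresses the question for large maneuvers, the regime in which the IMM filter is preferred to a single Kalman filter [7]. The models are linear, with distinct mode drifts and two-way transitions. Three results are proved.

1. The exact filter pays $2\log\kappa$ in accumulated squared error per switch, and no causal estimator pays less to leading order.
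2. For a scalar position with switching velocity, the IMM filter pays the same amount, in probability.
3. If acceleration or a higher derivative switches, the IMM filter pays a positive power of $\kappa$, in any dimension.

The third result shows that non-Gaussian merging can give an unbounded improvement even when every mode is linear and Gaussian.

Sec. II gives the model and the error of the exact filter. Sec. III states the results for the IMM filter, and Sec. IV gives examples. The proofs are in the Appendix.

## II. PROBLEM FORMULATION AND THE EXACT FILTER

### A. Problem statement, assumptions and notation

The state is $x=(x^{(1)},\dots,x^{(r)})\in(\mathbb R^p)^r$, with position $Cx=x^{(1)}$. Let
$$Ax=(x^{(2)},\dots,x^{(r)},0),\qquad Gv=(0,\dots,0,v).$$
Mode $m\in\{1,\dots,M\}$ is specified by an affine map $f_m(x)=F_mx+b_m\in\mathbb R^p$ and a noise matrix $\sigma_m$. Put $A_m=A+GF_m$ and $\Sigma_m=\sigma_m\sigma_m^T$.

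The mode $\theta_t$ is a Markov chain with generator $Q=(q_{im})$. The signal and observation are
$$
\begin{aligned}
dX_t&=(A_{\theta_t}X_t+\kappa Gb_{\theta_t})\,dt+\sigma_{\theta_t}dB_t,\qquad X_0\sim\mathcal N(\kappa x_0,P_0),\\
dZ_t&=CX_t\,dt+dW_t .
\end{aligned}\tag{1}
$$
Here $B,W$ are standard Wiener processes, and $\theta,X_0,B,W$ are independent. All parameters except $\kappa$ are fixed, as is the horizon $T$. Dividing (1) by $\kappa$ shows that $\kappa\to\infty$ is also the limit in which all noises become small.

The *nominal path* $\bar x$ solves $\dot{\bar x}=A_\theta\bar x+Gb_\theta$, with $\bar x_0=x_0$. The following assumptions hold throughout.

**(A1)** $M\ge2$, $Q$ is irreducible, and $q_{im}>0$ if and only if $q_{mi}>0$. The initial mode probabilities are positive, and $P_0$ is positive definite.

**(A2)** Almost surely, $f_1(\bar x_t),\dots,f_M(\bar x_t)$ are distinct for every $t\le T$.

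Let $J$ be the number of switches in $[0,T]$, and let $\mathcal Z_t$ be the observation filtration. A *causal estimator* is a $\mathcal Z_t$-progressively measurable process $\hat Y$. Its loss is
$$L_t(\hat Y)=\int_0^t|\hat Y_s-CX_s|^2ds .$$
The abbreviation "w.h.p." means with probability tending to one as $\kappa\to\infty$. The symbols $O_P$ and $o_P$ refer to the same limit.

### B. Error of the exact filter

Let $L_T^*$ be the loss of $\mathsf E[CX_t\mid\mathcal Z_t]$, the estimate that the exact IMM-FPF is designed to reproduce. The following theorem provides the benchmark. It is proved in Appendix A.

**Theorem 1.** *Assume (A1)–(A2), with any $p,r\ge1$.*

1. *$L_T^*/\log\kappa\to2J$ in $L^1$.*
2. *For every family of causal estimators and every $\eta>0$, w.h.p. $L_T(\hat Y)\ge(2J-\eta)\log\kappa$.*

## III. THE IMM FILTER

### A. Affine merging control

Let $\mu_m$ be the mode probabilities, let $\rho_m$ be the mode-conditioned laws, and put $c_{im}=q_{im}\mu_i/\mu_m$. In weak form, the merging control $u^m$ of [5] satisfies
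$$\rho_m(u^m\cdot\nabla\varphi)=\sum_{i\ne m}c_{im}\big(\rho_i(\varphi)-\rho_m(\varphi)\big).$$
Take $u^m$ affine, and impose this equation for polynomials $\varphi$ of degree at most two. The laws then remain Gaussian, $\rho_m=\mathcal N(\hat X^m,P_m)$. With $\hat X=\sum_m\mu_m\hat X^m$, their parameters obey
$$
\begin{aligned}
d\mu_m={}&\sum_iq_{im}\mu_i\,dt+\mu_m\,C(\hat X^m-\hat X)\cdot(dZ-C\hat X\,dt),\\
d\hat X^m={}&(A_m\hat X^m+\kappa Gb_m)\,dt+P_mC^T(dZ-C\hat X^mdt)+\sum_{i\ne m}c_{im}(\hat X^i-\hat X^m)\,dt,\\
\dot P_m={}&A_mP_m+P_mA_m^T+\Sigma_m-P_mC^TCP_m\\
&+\sum_{i\ne m}c_{im}\big[P_i-P_m+(\hat X^i-\hat X^m)(\hat X^i-\hat X^m)^T\big].
\end{aligned}\tag{2}
$$
These are Blom's continuous-time IMM equations [1], [3]. They are run with the true parameters and the true prior.

The coefficients are locally Lipschitz while all $\mu_m>0$, so (2) has a unique strong solution up to a lifetime $\zeta$. Write $L_t^{\rm IMM}=L_t(C\hat X)$, and set $L_t^{\rm IMM}=\infty$ if $\zeta\le t$. This convention adds no penalty, because Lemma 1 shows that the loss integral diverges at a finite lifetime.

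### B. Main results

The next two theorems are proved in Appendices C and D.

**Theorem 2.** *Assume (A1)–(A2) and $p=r=1$. Then w.h.p. $\zeta>T$, and*
$$L_T^{\rm IMM}\le2J\log\kappa+O_P\big((\log\kappa)^{4/5}\big).$$

**Theorem 3.** *Assume (A1)–(A2), $r\ge2$ and $p\ge1$. For every fixed $t\in(0,T]$, w.h.p.*
$$L_t^{\rm IMM}\ge\kappa^{\beta}(\log\kappa)^{-25},\qquad \beta=\frac{2(r-1)}{r(2r+1)}.$$

Call the IMM filter *asymptotically efficient* if $L_T^{\rm IMM}-L_T^*=o_P(\log\kappa)$. Theorems 1–3 immediately give the following.

**Corollary 1.** *Assume (A1)–(A2). For $p=1$, the IMM filter is asymptotically efficient if and only if $r=1$. For $r\ge2$ and any $p$,*
$$\mathsf E L_T^{\rm IMM}\,/\,\mathsf E L_T^*\ \ge\ \kappa^{\beta-o(1)}.$$

**Remark 1.** The exponent has the following heuristic explanation. A wrong mode is rejected after a time $t_0=\kappa^{-2/(2r+1)}$. It therefore carries probability of order $t_0$, and its estimate of $x^{(r)}$ is displaced by about $\kappa t_0$.

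Some of this probability flows back to the true mode. The exact filter keeps it as a small tail, which later observations remove. The IMM filter converts it into covariance, as if there were process noise of intensity $\kappa^2t_0^3$. This intensity is bounded for $r=1$. For $r\ge2$ it diverges, and it drives the bandwidth of the correct Kalman filter up to $(\kappa^2t_0^3)^{1/(2r)}=\kappa^\beta$. The loss thus arises while the target is not switching.

**Remark 2.** Theorem 2 is a statement in probability, for a scalar position. Theorem 3 is a lower bound whose logarithmic factor is not optimized, so it gives no numerical prediction at moderate $\kappa$. Both theorems concern (2). They make no claim about a fixed sampling period, retuned parameters, or the constant-control approximation in [5].

## IV. EXAMPLES

**Switching inputs.** If the $F_m$ coincide and the $b_m$ are distinct, then (A2) holds. The choices $r=1,2,3$ give switching velocity, acceleration and jerk. The three-velocity model of [5], with a linear sensor, is an instance with $p=r=1$.

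**Coordinated turns.** Let $p=r=2$ and $f_m(x)=\omega_mRx^{(2)}$, where $R$ is rotation through a right angle. Suppose that the turn rates $\omega_m$ are distinct and $x_0^{(2)}\ne0$. The nominal speed is conserved, so (A2) holds. Here $\kappa$ scales the speed.

Under (A1), the results read as follows, in probability.

| Switching quantity | Exact filter | IMM filter |
|---|---|---|
| Scalar velocity | $(2J+o(1))\log\kappa$ | $(2J+o(1))\log\kappa$ |
| Acceleration or turn rate | $(2J+o(1))\log\kappa$ | at least $\kappa^{1/5-o(1)}$ |
| Jerk | $(2J+o(1))\log\kappa$ | at least $\kappa^{4/21-o(1)}$ |

## V. CONCLUSION AND FUTURE WORK

Under (A1)–(A2) and for large maneuvers, affine merging is asymptotically efficient for a scalar switching velocity. It loses a polynomial factor for every kinematic model of higher order. Three questions are left open:

1. Does Theorem 2 hold for vector positions, and in expectation?
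2. Is the exponent $\beta$ sharp?
3. Can logarithmic loss be restored for $r\ge2$ by suppressing the return flow described in Remark 1?

## APPENDIX

Throughout, $\ell=\log\kappa$ and $t_0=\kappa^{-2/(2r+1)}$. The letter $K$ denotes constants independent of $\kappa$. The *drift* of a semimartingale is the time derivative of its finite-variation part.

We use the maximal inequality for nonnegative local supermartingales. We also use two standard bounds for a continuous local martingale $\mathcal M$ starting at zero:
$$
\mathsf P\big(\sup|\mathcal M|>x,\ \langle\mathcal M\rangle\le v\big)\le2e^{-x^2/(2v)},\qquad
\mathsf P\big(\sup(\mathcal M-\eta\langle\mathcal M\rangle)>x\big)\le e^{-2\eta x}.\tag{3}
$$

### A. Proof of Theorem 1

The proof applies the parameter-counting argument of Rissanen [13] and Clarke and Barron [14] to the switching times.

**Upper bound.** Duncan's theorem [15] states that, for a signal of finite expected energy in independent standard white noise, the mutual information is half the expected loss of the exact filter.

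Let $U$ record the mode sequence and the switching times rounded down to multiples of $1/\kappa$. Its entropy is at most $\ell\,\mathsf EJ+K$. By Gronwall's inequality, the nominal path $\bar x^U$ with rounded times satisfies $\sup|\bar x-\bar x^U|\le KJ/\kappa$. Applying Duncan's theorem with and without conditioning on $U$ gives
$$
\mathsf EL_T^*\le2H(U)+2I(X;Z\mid U)\le2H(U)+\mathsf E\!\int_0^T\!|CX-\kappa C\bar x^U|^2dt\le2\ell\,\mathsf EJ+K.
$$

**Lower bound.** Fix a mode sequence $m_0,\dots,m_j$ with $j\ge1$. The vector $\tau$ of switching times has a bounded density on the open simplex. The map $\tau\mapsto C\bar x^\tau\in L^2[0,T]$ is continuously differentiable, with partial derivatives
$$\phi_i(t)=1_{t>\tau_i}\,C\Phi(t,\tau_i)G\,(f_{m_{i-1}}-f_{m_i})(\bar x_{\tau_i}),$$
where $\Phi$ is the transition matrix of $A_\theta$. Just after $\tau_i$, we have $C\Phi(t,\tau_i)G\sim(t-\tau_i)^{r-1}I/(r-1)!$. By (A2), the $\phi_i$ are therefore linearly independent.

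Freeze these functions at a point $\tau^0$. The statistic $\mathcal S=(\int\phi_i\cdot dZ)_{i\le j}$ has mean $\kappa s(\tau)$ and bounded covariance. The derivative of $s$ at $\tau^0$ is the Gram matrix of the $\phi_i$, so $s$ is bi-Lipschitz on a neighborhood $\mathcal O$ of $\tau^0$. The events $\mathcal A_\tau=\{|\mathcal S-\kappa s(\tau)|\le\ell\}$ thus satisfy
$$\mathsf P_\tau(\mathcal A_\tau)\to1,\qquad \int_{\mathcal O}1_{\mathcal A_\tau}\,d\tau\le K(\ell/\kappa)^j .$$

Let $\Lambda^\tau$ and $\Lambda^X$ be the densities of $Z$ with respect to Wiener measure, given $\tau$ and given $X$ respectively. Put
$$\hat\Lambda=\exp\Big(\int\hat Y\cdot dZ-\tfrac12\int|\hat Y|^2dt\Big),$$
with value zero if the last integral diverges. Its Wiener mean is at most one. Hence
$$\int_{\mathcal O}\mathsf P_\tau\big(\mathcal A_\tau,\ \hat\Lambda\ge\kappa^{-j+\eta}\Lambda^\tau\big)\,d\tau\le K\ell^j\kappa^{-\eta}\to0 .$$
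Finitely many such neighborhoods cover any compact subset of the simplex. Also, $\Lambda^\tau/\Lambda^X$ has mean one. It follows that w.h.p. either the loss is infinite or
$$\int(\hat Y-CX)\cdot dW-\tfrac12L_T(\hat Y)=\log(\hat\Lambda/\Lambda^X)\le(-j+2\eta)\ell .$$
On $\{L_T(\hat Y)\le2j\ell\}$, the stochastic integral is $O_P(\sqrt\ell)$ by (3). This proves part 2.

By dominated convergence, $\mathsf E(2J-L_T^*/\ell)_+\to0$. Together with the upper bound, this proves part 1. ∎

### B. Two estimates for the IMM filter

**Reduction.** It suffices to prove Theorems 2 and 3 for almost every fixed mode path. Constants may now depend on that path.

The process $Z-\kappa\int C\bar x\,dt$ has a law that is independent of $\kappa$ and absolutely continuous with respect to Wiener measure. For statements in probability, we may therefore take it to be a Wiener process, again denoted by $W$. Put
$$e_m=\hat X^m-\kappa\bar x,\qquad \bar e=\sum_m\mu_me_m,\qquad \bar L_t=\int_0^t|C\bar e|^2ds .$$
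The process $X-\kappa\bar x$ does not depend on $\kappa$, so $(L_t^{\rm IMM})^{1/2}$ and $\bar L_t^{1/2}$ differ by $O_P(1)$. It is enough to study $\bar L$.

Define the total mass $\mathsf w$ and the unnormalized filters by
$$\log\mathsf w_t=\int_0^tC\bar e\cdot dW-\tfrac12\bar L_t,\qquad w_m=\mathsf w\mu_m,\qquad \nu_m=w_m\,\mathcal N(e_m,P_m).\tag{4}$$
The integration variable of these measures is $y$. The *inflow* to mode $m$ is $\iota_m=\sum_{i\ne m}q_{im}\nu_i$.

Put $g_m=f_m(\bar x)-f_\theta(\bar x)$. It vanishes for the true mode. For the other modes it is bounded away from zero and is Lipschitz between switches. Equations (2) become
$$
\begin{aligned}
dw_m&=(\iota_m(1)+q_{mm}w_m)\,dt+w_mCe_m\cdot dW,\\
de_m&=(A_me_m+\kappa Gg_m)\,dt+P_mC^T(dW-Ce_mdt)+w_m^{-1}\iota_m(y-e_m)\,dt,\\
\dot P_m&=A_mP_m+P_mA_m^T+\Sigma_m-P_mC^TCP_m+w_m^{-1}\iota_m\big((y-e_m)(y-e_m)^T-P_m\big).
\end{aligned}\tag{5}
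$$

Let $\mathcal L_m=(A_my+\kappa Gg_m)\cdot\nabla+\frac12\operatorname{tr}(\Sigma_m\nabla^2)$. Without the merging terms, $\nu_m$ solves the Zakai equation of a Kalman–Bucy filter. Merging preserves moments up to order two. Thus, for every polynomial $\varphi$ of degree at most two,
$$d\nu_m(\varphi)=\Big[\nu_m(\mathcal L_m\varphi)+\sum_iq_{im}\nu_i(\varphi)\Big]dt+\nu_m(\varphi\,Cy)\cdot dW.\tag{6}$$

**Lemma 1.** *Let $(w,e,P)$ solve (5) for one mode, with an arbitrary adapted inflow $\iota$ and with $A_m,\kappa g_m,\Sigma_m,q_{mm}$ bounded by $K$. Suppose that, before a stopping time $\tau\le K$,*
$$\iota(1)\ge1/K,\qquad\iota(|y|^2)\le K,\qquad\nu(1+|y|^2)\le K.$$
*Then*
$$\mathsf P\Big(\sup_{t<\tau}t^2\log(K/w_t)>x\Big)\le K'/x,$$
*where $K'$ depends only on $K$ and the dimension. For the full system with fixed $\kappa$, almost surely on $\{\zeta\le T\}$, one has $\mathsf w_t\to0$ and $\bar L_t\to\infty$ as $t\uparrow\zeta$.*

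*Proof.* Put $R=(P+K^2I)^{-1}$ and $v=e^TRe$. Consider
$$U=\log\frac{K}{\nu(e^{-|y|^2/(2K^2)})}=\log\frac Kw+\frac v2+\frac12\log\det(I+P/K^2)\ \ge0.$$
The Gaussian tilted by this test function has mean $K^2Re$ and covariance at most $K^2I$. The Zakai terms and $q_{mm}$ therefore contribute at most $K'(1+v)$ to the drift of $U$.

Let $e',P'$ be the mean and covariance of the normalized inflow. Put $\delta=e'-e$ and $c=\iota(1)/w$. The inflow contributes
$$
\begin{aligned}
&-c+\frac c2\Big[2e^TR\delta-e^TR(P'-P+\delta\delta^T)Re+\operatorname{tr}R(P'-P+\delta\delta^T)\Big]\\
&\qquad\le-c+\frac c2\Big[e'^TRe'+\operatorname{tr}RP'-(e^TR\delta)^2\Big]\le-\frac c2\big[1+(e^TR\delta)^2\big].
\end{aligned}
$$
Here we used $RPR\le R$ and $|e'|^2+\operatorname{tr}P'\le K^2$.

Now $|e^TR\delta|\ge v-\sqrt v$ and $c\ge1/(Kw)$. Since $\operatorname{tr}P\le K/w$, we also have $U\le v/2+K'(1+\log(K/w))$. The drift of $U$ is thus at most $K'(1+U)-U^2/K'$. Consequently the drift of $t^2U$ is bounded above by a constant, and the maximal inequality gives the first claim.

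For the second claim, (6) shows that the drift of $\sum_m\nu_m(1+|y|^2)$ is at most a constant times its value. This sum is therefore bounded before $\zeta\wedge T$. Each $w_m$ is then bounded with bounded drift, so it converges at $\zeta$.

The limits cannot all be positive, since the solution would then continue. If only some vanish, irreducibility gives a vanishing weight whose inflow is bounded below. This contradicts the first claim. Thus $\mathsf w\to0$, and (4) gives $\bar L\to\infty$. ∎

The next lemma bounds the moments carried by the wrong modes. Suppose that $\theta=k$ on $[a,b)$, where the endpoints may depend on $\kappa$. For $S\ge1$, put $h=S^{1/(2r+1)}t_0$, so that $\kappa^2h^{2r+1}=S$. Define
$$|y|_h^2=\sum_{i=1}^r\frac{|y^{(i)}|^2}{(\kappa h^{r+1-i})^2},\qquad N_t=\sum_{m\ne k}\nu_m(1+|y|_h^2)+h\,\nu_k(1+|y|_h^2).$$

**Lemma 2.** *There are constants $\gamma,S_0>0$ with the following property. For $S\in\{S_0,\ell^{3/2}\}$ and large $\kappa$, there are random variables $\Theta_t$ and $\mathcal E_{u,t}\ge0$, with $\mathsf E\,\mathcal E_{u,t}\le1$, such that for $a\le t\le b$ and $t<\zeta$,*
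$$N_t\le\Theta_t\Big[\mathcal E_{a,t}e^{-2\gamma(t-a)/h}N_a+\int_a^t\mathcal E_{u,t}e^{-2\gamma(t-u)/h}w_k(u)\,du\Big].\tag{7}$$

1. *If $S=S_0$, then $\sup_t\Theta_t/(1+|t-t^*|/h)^2=O_P(1)$ for every deterministic $t^*$.*
2. *If $S=\ell^{3/2}$, then w.h.p. $\sup_t\Theta_t\le K$. Moreover, uniformly over deterministic $[u,v]\subset[a,b]$,*
$$\sup_{t\in[u,v],\,t<\zeta}N_t=O_P\big(N_u+(v-u)\mathsf w_u\big).$$

*Proof.* We compare the filter with a high-gain observer [16]. Let $\mathbf A$ and $\mathbf C$ be the block shift and the first-block projection on $(\mathbb R^p)^{r+1}$. By pole placement, choose $\mathbf L$ and a Euclidean norm $\|\cdot\|$ such that $\mathbf H=\mathbf A-\mathbf{LC}$ satisfies $2\langle v,\mathbf Hv\rangle\le-4\|v\|^2$. Let
$$d\xi=h^{-1}\mathbf H\xi\,dt+(\kappa h^{r+1})^{-1}\mathbf L\,dW,\qquad\xi_a=0.$$
In time units of $h$, the process $\xi$ is $S^{-1/2}$ times a fixed stable Ornstein–Uhlenbeck process. Put
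$$\mathbf y_m=\Big(\frac{y^{(1)}}{\kappa h^r},\dots,\frac{y^{(r)}}{\kappa h},g_m\Big),\qquad V_m=\nu_m(1+\|\mathbf y_m-\xi\|^2).$$

We have $(\partial_t+\mathcal L_m)\mathbf y_m=h^{-1}\mathbf A\mathbf y_m+O(1+|\mathbf y_m|)$. In Itô's formula for $V_m$, the cross-variation with (6) adds $h^{-1}\mathbf{LC}\mathbf y_m$ to the drift of $\xi$. Hence the drift of $V_m$ is at most
$$h^{-1}\big[-4\nu_m(\|\mathbf y_m-\xi\|^2)+Kw_m/S\big]+K(1+|\xi|)V_m+K_0\sum_{i\ne m}V_i .$$

For $m\ne k$, the last block and (A2) give $\|\mathbf y_m-\xi\|^2\ge1/K-K|\xi|^2$. For $S\ge S_0$, the bracket is then at most $(-4\gamma+K|\xi|^2)V_m$, for some fixed $\gamma\le1/2$. For $m=k$, it is at most $-4V_k+Kw_k$.

Set $V=\sum_{m\ne k}V_m+MK_0hV_k$. The decay of the last term absorbs the inflow from mode $k$ to the others. For small $h$,
$$\text{drift of }V\le-h^{-1}(3\gamma-K_1|\xi|^2)V+Kw_k.\tag{8}$$
Both $V/N$ and $N/V$ are at most $K(1+|\xi|^2)$.

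Write the martingale part of $V$ as $\int V\,d\mathcal M$. Let $\mathcal E_{u,t}$ be the stochastic exponential of $\mathcal M$ over $[u,t]$, set to zero if $t\ge\zeta$. Variation of constants in (8) gives (7), with
$$\Theta_t=K(1+|\xi_t|^2)\sup_{a\le u\le t}\exp\Big(h^{-1}\!\int_u^t(K_1|\xi|^2-\gamma)\,dv\Big).$$

In time units of $h$, the covariance operator of $\xi$ on an interval of length $s$ has norm at most $K/S$ and trace at most $Ks/S$. For large $S_0$, it follows that $\mathsf E\exp(2K_1\int|\xi|^2)\le e^{Ks/S}$ on such an interval. Split the supremum over $u$ into unit intervals and apply Cauchy–Schwarz. The resulting geometric series bounds $\mathsf E\sup\Theta_t$ on each unit interval by a constant. Summing with the weights in part 1 proves that part.

If $S=\ell^{3/2}$, then $\sup|\xi|=O_P(\sqrt{\ell/S})=o_P(1)$, which bounds $\Theta$. Until $K_1|\xi|^2$ reaches $\gamma$, the process $V_t+K(v-t)\mathsf w_t$ is a nonnegative local supermartingale on $[u,v]$. This proves part 2. ∎

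### C. Proof of Theorem 2

Now $p=r=1$ and $t_0=\kappa^{-2/3}$. Put $E_m=e_m^2+P_m$. For the true mode $k$, drop the subscript and write
$$c=\iota(1)/w,\qquad D=\iota(y^2)/w,\qquad z=1+e^2/P .$$
Itô's formula in (5) gives
$$
\begin{aligned}
dE&\le(2A_kE+\Sigma_k+D)\,dt+2eP\,dW,\\
\dot P&\le2A_kP+\Sigma_k-P^2+2D+2ce^2,\\
dz&\le(P-e^2+cz)\,dt+2e\,dW .
\end{aligned}\tag{9}
$$
For the last line, let $e+\delta$ be the mean of the normalized inflow. Merging contributes at most $c[2e\delta/P-(e\delta/P)^2+e^2/P]\le cz$.

Multiplying that line by $\exp(-\int c)$ and using (3) gives, uniformly in $t$,
$$z_t+\frac12\int_u^te^2\le\exp\Big(\int_u^tc\Big)\Big(z_u+\int_u^tP+O_P(1)\Big).\tag{10}$$

The first task is to show that the correct filter takes over after a switch. On the time scale $t_0$, it will obey the following limiting system.

**Lemma 3.** *Let $g>0$ and $\alpha=gs$. For $s\ge1$, let*
$$
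\begin{aligned}
d\varrho&=-\varrho\alpha\,dW,& dw&=\varrho\,ds+we\,dW,\\
de&=P(dW-e\,ds)-c(e+\alpha)\,ds,\qquad& \dot P&=-P^2+c\big((e+\alpha)^2-P\big),
\end{aligned}\tag{11}
$$
*where $c=\varrho/w$, and initially $\varrho,w>0$ and $P\ge0$. Almost surely the solution is global, $P_s>0$ for $s>1$, and*
$$c_s=O\big(s^2\exp(-\tfrac23gs^{3/2})\big).$$

*Proof.* This is (5) with inflow $\varrho\,\delta_{-\alpha}$. The moment $\nu(1+y^2)$ has drift $\varrho(1+\alpha^2)$, so it is locally bounded. Lemma 1 then gives global existence. If $P_s=0$, then $P$ and $e+\alpha$ vanish on $[1,s]$. This would give $de=0$, contradicting $e=-gs$.

We test $\nu$ against $\Psi_s(y)=\big(-y(y+\alpha)\big)_+$. The key fact is that merging cannot decrease $\nu(\Psi_s)$.

Use the coordinate $x=(y-e)/\sqrt P$, and let $x_0<x_1$ correspond to $y=-\alpha$ and $y=0$. By differentiating the Gaussian density, the merging drift of $\nu(\Psi_s)$ is $\varrho P\,\Gamma(x_1)$, where
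$$\Gamma(x_1)=\int_{x_0}^{x_1}(x_1-x)(x-x_0)\Pi(x)\varphi(x)\,dx,\qquad \Pi(x)=1+x_0x+\tfrac12(x_0^2-1)(x^2-1),$$
and $\varphi$ is the standard normal density. The Christoffel–Darboux identity for Hermite polynomials reads
$$2(x-x_0)\Pi(x)=(x_0^2-1)(x^3-3x)-(x_0^3-3x_0)(x^2-1).\tag{12}$$
We have $\Gamma(x_0)=\Gamma'(x_0)=0$, $\Gamma''=(x-x_0)\Pi\varphi$ and $\Pi(x_0)>0$. Integrating (12) gives $\Gamma'(\infty)=\frac12(1+x_0^2)\varphi(x_0)>0$. There are two cases.

- If $\Pi$ changes sign at most once on $(x_0,\infty)$, then $\Gamma'\ge0$. Hence $\Gamma\ge0$.
- Otherwise $\Pi$ has roots $x_0<x_-<x_+$ and is nonnegative outside $[x_-,x_+]$. Clearly $\Gamma\ge0$ up to $x_-$. By (12), the integrand defining $\Gamma(x_1)$ has integral zero over $\mathbb R$. For $x_1\ge x_+$, it is nonpositive outside $[x_0,x_1]$, so $\Gamma(x_1)\ge0$. Between the roots, $\Gamma$ is concave and hence also nonnegative.

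Let $H=\nu(\Psi_s)/\varrho$ and $\bar\delta=\nu((y+\alpha)\Psi_s)/\nu(\Psi_s)\in(0,\alpha)$. Since $\partial_s\Psi_s=g\Psi_s/(y+\alpha)$, Itô's formula and Jensen's inequality give
$$d\log H\ge\big(g/\bar\delta+\alpha\bar\delta-\tfrac12\bar\delta^2\big)ds+\bar\delta\,dW .$$
By (3), the process $\int_2^s\bar\delta\,dW+\frac14\int_2^s\bar\delta^2du$ is almost surely bounded below. The remaining drift is at least $g/\bar\delta+\alpha\bar\delta/4\ge g\sqrt s$. Since $H\le\alpha^2/c$, the lemma follows. ∎

The rest of the proof alternates between two properties. Each includes the assertion that w.h.p. the filter exists up to the stated time.

**(P1)** At time $a'$, with true mode $k$ and $S=\ell^{3/2}$,
$$N=O_P(w_k),\qquad z=O_P(\log\ell),\qquad P_k\le2/(t_0\ell^{10})\ \text{w.h.p.}$$

**(P2)** At the end of an interval with true mode $k$,
$$t_0E_k=o_P(1),\qquad\sum_{m\ne k}w_m(1+t_0E_m)=O_P(t_0w_k).$$

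Property (P1) holds at time zero.

**Step 1: between switches.** Assume (P1) at $a'$. Let $b$ be the next switching time, or $T$ if there is none. We show that (P2) holds at $b$ and that
$$2\log\frac{w_k(b)}{w_k(a')}\ge-\log(1+P_k(a'))-O_P(\ell^{4/5}).\tag{13}$$

Take $S=\ell^{3/2}$, so $h=t_0\ell^{1/2}$. Let $\tau$ be the first of $b$, $\zeta$, the time when $z$ reaches $\ell^2$, and the time when $\int_{a'}^tN/w_k$ reaches $h\ell^{1/10}$. Since $c+hD/S\le KN/w_k$, before $\tau$ we have
$$\int cz=o(1),\qquad\int D\le K\ell^{8/5}.$$
By (9), $e^2\le zP$ and Gronwall's inequality, w.h.p.
$$P\le K/(t_0\ell^{10}),\qquad E=zP\le K/(t_0\ell^{8}).\tag{14}$$

For $\lambda=\ell^{4/5}$, (9) also gives
$$\frac d{dt}\log(P+\lambda)\le K+2cz-P+\lambda+2D/\lambda .$$
Thus $\int P\le\log(1+P_k(a'))+K\ell^{4/5}$. By (10), $\sup z=O_P(\ell)$, so w.h.p. the threshold for $z$ is not reached.

Next, $d(z-2\log w_k)\le(P+cz+K)\,dt$. This gives (13) at all times before $\tau$. In particular $w_k$ stays away from zero, and Lemma 1 excludes $\tau=\zeta$.

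By (14), $\int e^2\le K\ell^{-7}$ on every interval of length $h$ before $\tau$. Apply (3) and a union bound over the $O(1/h)$ such intervals in a partition. W.h.p.,
$$w_k(u)\le2w_k(t)e^{\gamma(t-u)/h}\qquad(a'\le u\le t\le\tau).\tag{15}$$
Insert (15) into (7) and integrate. Since $\mathsf E\,\mathcal E_{u,t}\le1$, we obtain $\int_{a'}^\tau N/w_k=O_P(h)$. Hence w.h.p. $\tau=b$, which proves (13).

Finally, apply (7) at $t=b$ with $S=S_0$. Changing $S$ increases $N_{a'}$ by a factor of at most $K\ell$, and (15) remains valid with the smaller $h$. Part 1 of Lemma 2 gives $N_b=O_P(t_0w_k(b))$. With (14), this is (P2).

**Step 2: across a switch.** Suppose the mode changes from $j$ to $k$ at time $a$, and (P2) holds there for mode $j$. We show that (P1) holds at $a'=a+t_0\ell^{10}$ and that
$$\log\frac{w_k(a')}{w_j(a)}\ge\log t_0-O_P(\log\ell).\tag{16}$$

Use the time $s=(t-a)/t_0$ and the correspondingly rescaled Wiener process. Multiply $e_m$ by $\sqrt{t_0}$, multiply $P_m$ by $t_0$, and divide all weights by $w_j(a)$. Equations (5) keep their form, with $\kappa$ replaced by $1$, with $A_m$ and $Q$ multiplied by $t_0$, and with $\Sigma_m$ multiplied by $t_0^2$.

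Put $w=w_k/t_0$. The triple $(w,e_k,P_k)$ then has inflow $\iota=\sum_{m\ne k}q_{mk}\nu_m$, with the original rates. Changing signs if necessary, assume that $g=-g_j(a+)>0$.

*Bounded intervals.* By (6), the drift of
$$w_j(1+E_j)+t_0^{-1}\sum_{m\ne j}w_m(1+E_m)$$
is at most $K$ times its value. By (P2), this quantity is $O_P(1)$ on bounded $s$-intervals.

The merging terms of filter $j$ therefore vanish in the limit, and its initial state tends to $(1,0,0)$. By stability of locally Lipschitz SDEs, $(w_j,e_j,P_j)$ converges locally uniformly in probability to
$$\Big(\exp\big(-\textstyle\int\alpha\,dW-\frac12\int\alpha^2ds\big),\,-\alpha,\,0\Big),\qquad\alpha=gs .$$
Lemma 1 excludes explosion on these intervals, w.h.p. The moments of $\iota$ up to order two converge to those of $\varrho\,\delta_{-\alpha}$, where $\varrho$ is $q_{jk}$ times the limit of $w_j$.

Lemma 1 now gives $1/w(1)=O_P(1)$, so $(\log w,e,P)$ is tight at $s=1$. It suffices to argue along a subsequence on which this triple and $\varrho_1$ converge jointly in law. Along it, the filter converges on bounded subintervals of $[1,\infty)$ to a solution of (11). By Lemma 3, $z(2)=O_P(1)$.

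*Extension to $s=\ell^{10}$.* Put $\mathcal I(s)=\int_2^su^2(c+D)\,du$. In the limiting system, $\mathcal I(\infty)<\infty$ by Lemma 3. Given $\varepsilon>0$, we can therefore choose $K_2$ such that, for every fixed $s_1$,
$$\limsup_{\kappa}\mathsf P\big(\mathcal I(s_1)\ge K_2-1\big)\le\varepsilon.$$
Let $\tau$ be the first of $\ell^{10}$, the rescaled lifetime, and the time when $\mathcal I$ reaches $K_2$.

Before $\tau$, (9) and the maximal inequality give $\sup E=O_P(1)$. Also $\sup w=O_P(1)$, because $w\exp(-\int_2^s c)$ is a local supermartingale. By (9),
$$\frac d{ds}(s^2P)\le1+O_P(1)\,s^2(t_0+c+D).$$
Using (10), and then (3) for $\log w$, we obtain uniformly on $[2,\tau)$
$$P\le s^{-1}+O_P(1)s^{-2},\qquad z+\int_2^se^2\le O_P(1)\log s,\qquad \log w\ge-O_P(1)\log s.\tag{17}$$

Apply Lemma 2 from time $a$, with true mode $k$ and $S=S_0$. For a constant $\gamma'>0$,
$$\iota(1+y^2)\le KN\le O_P(1)\,s^2\Big[\mathcal E_{0,s}e^{-\gamma's}+t_0^2\int_0^s\mathcal E_{u,s}\,du\Big].\tag{18}$$
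Outside an event of asymptotic probability at most $\varepsilon$, the $O_P(1)$ factors in (17) and (18) are bounded by constants. On the remaining event, $\mathcal I(\tau)-\mathcal I(s_1)$ is bounded by a random variable with mean at most
$$K_3\int_{s_1}^{\ell^{10}}s^{K_3}\big(e^{-\gamma's}+t_0^2s\big)\,ds .$$
This is less than $\varepsilon$ when $s_1$, and then $\kappa$, are large. So $\mathcal I$ reaches $K_2$ with asymptotic probability at most $3\varepsilon$. Lemma 1 and (17) exclude explosion.

As $\varepsilon$ is arbitrary, (17) and (18) hold at $s=\ell^{10}$. Returning to the original units, (17) gives (16) and the bounds on $z$ and $P_k$ in (P1). Inequality (18) gives $N/w_k\le t_0\ell^{O_P(1)}=o_P(1)$. Changing $S_0$ to $\ell^{3/2}$ increases $N$ by a factor of at most $K\ell^{1/2}$. Thus (P1) holds.

**Step 3: summation.** Apply Steps 1 and 2 along the finitely many switches. Each switch lowers the bound on $2\log w_\theta$ by $2\log(1/t_0)$ in (16), and by at most $\log(1/t_0)$ in (13). The sum is $2\ell$. Hence
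$$2\log\mathsf w_T\ge-2J\ell-O_P(\ell^{4/5}).$$
By (4) and (3) with $\eta=\ell^{-1/2}$,
$$(1-2\eta)\bar L_T\le-2\log\mathsf w_T+O_P(1/\eta).$$
Theorem 2 follows. ∎

### D. Proof of Theorem 3

Choose $b\in(0,t]$ before the first switch, and let $k$ be the initial mode. By (A1), there is a mode $m\ne k$ with $q_{km}q_{mk}>0$. Use Lemma 2 on $[0,b]$ with $S=\ell^{3/2}$, and put
$$t_1=(\kappa^2h^3)^{-1/(2r)}\le\kappa^{-\beta},\qquad n=\lceil\ell^{24}\rceil,\qquad\Delta=nt_1 .$$
Call a quantity *negligible* if it is $O_P(\kappa^{-\delta})$ for some $\delta>0$. Since $r\ge2$, the numbers $h$, $\Delta$ and $h/t_1$ are negligible.

**Step 1: reduction to one block.** Divide $[0,b]$ into $\lfloor b/\Delta\rfloor$ blocks $\mathcal B_i=[i\Delta,(i+1)\Delta]$, discarding the remainder. Let $\bar L^i$ be the loss on block $i$, and let $o_i$ be the oscillation of $\log\mathsf w$ there. Call block $i\ge1$ *calm* if it ends before $\zeta$, if $\bar L^i\le1$, and if
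$$o_{i-d}+\dots+o_i\le2(d+1)\qquad(0\le d\le i).$$

A block that violates the last condition ends a run over which $\sum_jo_j1_{o_j>1}$ exceeds the length of the run. Selecting disjoint runs from the right shows that there are at most $\sum_jo_j1_{o_j>1}$ such blocks.

Let $\mathcal M_j^*$ be the largest absolute increment of $\int C\bar e\cdot dW$ from the start of block $j$ within that block. By (4),
$$o_j1_{o_j>1}\le\bar L^j+16(\mathcal M_j^*)^2.$$
Stop when $\bar L$ reaches $R=2\kappa^\beta\ell^{-25}$, and apply Doob's inequality. On $\{\bar L_b\le R\}$, only $O_P(R)$ blocks are not calm. This is a vanishing fraction of all blocks.

It therefore suffices to prove that
$$\mathsf P(\mathcal B_i\text{ is calm})\to0\quad\text{uniformly in }i\ge1.\tag{19}$$
Indeed, (19) implies that w.h.p. at most half of the blocks are calm, so $\mathsf P(\bar L_b\le R)\to0$.

Fix a block $\mathcal B$. All estimates below are restricted to the event that it is calm, and are uniform in the choice of block.

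On $\mathcal B$, the mass $\mathsf w$ varies by a factor of at most $e^2$. For $t\in\mathcal B$ and $u\le t$, we also have $\mathsf w_u\le e^{4+2(t-u)/\Delta}\mathsf w_t$. Since $N_0=O(1)$, Lemma 2 gives $N_u/\mathsf w_u=O_P(h)$ for each $u\in\mathcal B$, and
$$\int_{\mathcal B}\frac N{\mathsf w}=O_P(h\Delta),\qquad\sup_{\mathcal B}\frac N{\mathsf w}=O_P(\Delta),\qquad\sup_{[u,u+h]}\frac N{\mathsf w}=O_P(h)\tag{20}$$
for $[u,u+h]\subset\mathcal B$.

In particular, w.h.p. $w_k\ge\mathsf w/2$ on $\mathcal B$. Furthermore, $|C\bar e-\mu_kCe_k|^2\le(S/h)(N/\mathsf w)^2$, whose integral is $O_P(S\Delta^2)$. Hence
$$\int_{\mathcal B}|Ce_k|^2=O_P(1).\tag{21}$$

**Step 2: two identities.** Divide $\mathcal B$ into $n$ *windows* of length $t_1$. Let $v=g_m/|g_m|$ at the start of $\mathcal B$, so that $v\cdot g_m\ge1/K$ throughout $\mathcal B$. Fix a smooth function $\chi$, supported in $(0,1)$ and equal to one on $[1/3,2/3]$.

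Write $F_k=(F_k^{(1)},\dots,F_k^{(r)})$. On a window starting at $u_0$, define
$$\lambda^{(r)}_t=t_1^{r-1/2}\chi\Big(\frac{t-u_0}{t_1}\Big)v,\qquad\lambda^{(i-1)}=-\dot\lambda^{(i)}-(F_k^{(i)})^T\lambda^{(r)}\quad(i=r,\dots,1).$$
Put $\psi=\lambda^{(0)}$ and $\lambda=(\lambda^{(1)},\dots,\lambda^{(r)})$. Then $\lambda$ vanishes at the window endpoints, and
$$\dot\lambda+A_k^T\lambda=-C^T\psi,\qquad|\psi|\le Kt_1^{-1/2},\qquad|\lambda\cdot y|\le K\Lambda|y|_h,$$
where $\Lambda=\kappa h\,t_1^{r-1/2}=(ht_1)^{-1/2}$.

Define
$$x=\lambda\cdot e_k,\qquad\pi=\lambda^TP_k\lambda,\qquad\omega=CP_k\lambda,\qquad c=\iota_k(1)/w_k,$$
and the rate of injected variance
$$\mathsf d=\lambda^T\Sigma_k\lambda+w_k^{-1}\iota_k\big((\lambda\cdot y-x)^2\big).$$
Equations (5) give
$$
\begin{aligned}
dx&=\omega\cdot dW-(\psi+\omega)\cdot Ce_k\,dt+\epsilon\,dt,\qquad\epsilon^2\le c\,\mathsf d,\\
\dot\pi&=|\psi|^2-|\psi+\omega|^2+\mathsf d-c\pi .
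\end{aligned}\tag{22}
$$
By (20), $\int_{\mathcal B}c$ is negligible.

Stop when the integral of $\mathsf d$ from the start of $\mathcal B$ reaches $n\ell$. Up to that time, the second identity bounds $\sup\pi$, $\int|\psi+\omega|^2$ and $\int|\omega|^2$ by $Kn\ell$. The first identity, (3) and (21) then give $\sup x^2=O_P(n\ell)$. Consequently,
$$\int\mathsf d\le Kt_1\Delta+K\Lambda^2\!\int N/w_k+2\sup x^2\!\int c=O_P(n).$$
W.h.p. the stopping time is therefore not reached, and on the whole block
$$\sup(\pi+x^2)+\int_{\mathcal B}\big(|\omega|^2+|\psi+\omega|^2+\mathsf d\big)=O_P(n\ell).\tag{23}$$

Let $\mathcal M_j$ be the integral of $\omega\cdot dW$ over window $j$. Since $x$ vanishes at the window endpoints, (21)–(23) and Cauchy–Schwarz give
$$\sum_{j=1}^n|\mathcal M_j|=O_P(\sqrt{n\ell}).\tag{24}$$
We show that the return flow from mode $m$ forces this sum to be larger.

**Step 3: the return flow injects variance.** The argument in this step is in the spirit of Norris's lemma [17]. Let $[u,u+h]$ lie in the middle third of a window. Put $\phi=\lambda\cdot y/\Lambda$ and
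$$U_i(s)=\frac{\nu_m(\phi^i)\big|_{t=u+hs}}{h\,\mathsf w_u},\qquad i=0,1,2,\quad0\le s\le1.$$
By (20), w.h.p. $N\le\ell h\mathsf w_u$ on this interval. On that event, the following bounds hold.

- $U_0\le\ell$ and $U_1^2\le\ell U_2$.
- The quadratic variations of $U_0$ and $U_1$ grow at rates at most $\ell^{5/2}U_0$ and $\ell^{5/2}U_2$. This follows from (6), Cauchy–Schwarz and $h|Cy|^2\le S|y|_h^2$.
- The drift of $U_0$ is $\sum_iq_{im}w_i/\mathsf w_u\ge1/K$, because $q_{km}>0$.
- The drift of $U_1$ is $(v\cdot g_m)U_0$ plus a negligible term.

To verify the last bound, compute
$$
\begin{aligned}
h(\partial_t+\mathcal L_m)\phi&=\frac h\Lambda\Big[-\psi\cdot Cy+\lambda^{(r)}\cdot\big((F_m-F_k)y+\kappa g_m\big)\Big]\\
&=v\cdot g_m+O\big((h/t_1)^r+h\big)|y|_h .
\end{aligned}
$$
The remaining part of the drift is $\sum_iq_{im}\nu_i(\phi)/\mathsf w_u=O(|x|/\Lambda+\ell h)$, which is negligible by (23).

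Suppose that $\int_0^1U_2\le\ell^{-10}$, and let $\varpi=s(1-s)$. Integrating $\varpi\,dU_1$ by parts and using (3) gives
$$\int_0^1\varpi U_0\,ds=O_P(\ell^{-15/4}).$$
Now integrate $\varpi^2dU_0$ by parts. Since $|(\varpi^2)'|\le2\varpi$,
$$1/K\le2\int_0^1\varpi U_0\,ds+O_P(\ell^{-5/8})=o_P(1).$$
Thus w.h.p. $\int_0^1U_2>\ell^{-10}$, uniformly in $u$. Call such an interval *good*.

Place $\lfloor t_1/(3h)\rfloor$ consecutive intervals of length $h$ in the middle third of every window. By Markov's inequality, w.h.p. at least three quarters of all these intervals are good. Then, in at least $n/2$ windows, at least half of the intervals are good.

Since $\iota_k\ge q_{mk}\nu_m$,
$$\mathsf d\ge\frac{q_{mk}\Lambda^2\nu_m(\phi^2)}{2w_k}-cx^2 .$$
The integral of $c(x^2+\pi)$ over $\mathcal B$ is negligible. On each of the windows just described, (22) therefore gives
$$\int\big(|\psi+\omega|^2-|\psi|^2\big)=\int(\mathsf d-c\pi)\ge\frac{\Lambda^2ht_1\ell^{-10}}{K}=\frac{\ell^{-10}}K .$$
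As $\int|\psi|^2\le K$ on a window, w.h.p.
$$\int|\omega|^2\ge\ell^{-22}\quad\text{on at least }n/2\text{ windows}.\tag{25}$$

**Step 4: conclusion.** In window $j$, stop $\int\omega\cdot dW$ when its quadratic variation reaches $\ell^{-22}$. If the window or the lifetime ends first, add an independent Gaussian increment with the missing variance. The resulting variables are $\ell^{-11}Y_j$. The exponential martingale shows that each $Y_j$ is conditionally standard normal given the past. Thus the $Y_j$ are independent standard normal variables.

On a window where the threshold is reached, $|\mathcal M_j|\ge\operatorname{sgn}(Y_j)\mathcal M_j$. Summing over these windows,
$$\sum_j|\mathcal M_j|\ge\ell^{-11}\sum_{j:\ \text{threshold reached}}|Y_j|+\mathcal M' .$$
Here $\mathcal M'$ integrates $\operatorname{sgn}(Y_j)\,\omega\cdot dW$ over the remainder of each such window. It is the terminal value of a local martingale with quadratic variation at most $\int_{\mathcal B}|\omega|^2$. Hence $\mathcal M'=O_P(\sqrt{n\ell})$.

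W.h.p. fewer than $n/4$ of the $|Y_j|$ are below $1/4$. By (25),
$$\sum_j|\mathcal M_j|\ge n\ell^{-11}/16-O_P(\sqrt{n\ell}).$$
The first term has order $\ell^{13}$, whereas the bound in (24) has order $\ell^{25/2}$. The two estimates are compatible only if the probability that $\mathcal B$ is calm tends to zero. This proves (19), and with it Theorem 3. ∎
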